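# Determination of convex functions via slopes and Dirichlet data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two proper lower semicontinuous convex functions on a Banach space differ by a constant on the closure of an open set $\Omega$ if they have the same slope in $\Omega$, agree on its boundary, and are both bounded from below in $\Omega$. The functions may take the value $+\infty$, and $\Omega$ need not be convex. The result extends to complete geodesic spaces and answers a question of Pérez-Aros, Salas and Vilches. In Hilbert spaces we drop the lower bounds: the difference of the functions is then Lipschitz on their common domain in $\overline\Omega$, and we compute its best Lipschitz constant. For functions that are finite on $\overline\Omega\subset\mathbb R^n$, $n\ge2$, this gives uniqueness without any lower bound whenever the asymptotic cone of $\Omega$ has empty interior or contains no two directions at an obtuse angle. For convex domains of the plane, this condition is also necessary.

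**Keywords** Slope · Subdifferential determination · Dirichlet boundary condition · Variational principle · Proximal iteration · Asymptotic cone

**Mathematics Subject Classification** 49J52 · 26B25 · 35F30 · 47H05

## 1 Introduction

By the classical theorem of Moreau [10] and Rockafellar [14], a proper lower semicontinuous convex function is known up to a constant once its subdifferential is known. Boulmezaoud, Cieutat and Daniilidis [3] discovered that, for $\mathcal C^2$ convex functions bounded from below on a Hilbert space, the norm of the gradient is already enough. Pérez-Aros, Salas and Vilches [13] extended this to lower semicontinuous convex functions, using the *slope* $s_f(x)=\operatorname{dist}(0,\partial f(x))$.

They also considered a boundary value problem: do the conditions

$$s_f=s_g\ \text{ in }\Omega,\qquad f=g\ \text{ on }\operatorname{bd}\Omega \tag{1}$$

force $f-g$ to be constant? Their Theorem 4.1 gives a positive answer when $\Omega$ is an open convex subset of a Hilbert space and the functions are finite and bounded from below in $\Omega$. (The lower bound is needed for both functions; see Remark 3.1.) They ask whether finiteness can be dropped, even in finite dimension.

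The problem on the whole space has since received much attention. Thibault and Zagrodny [15] treated Banach spaces and, through global slopes, complete metric spaces; we quote their work from the account in [9], where other proofs are given. Continuous nonconvex functions were considered in [5, 6], with data prescribed at critical points or along asymptotically critical sequences. All these results assume lower bounds. Daniilidis, Salas and Tapia-García [7] replaced them by equality of the Crandall–Pazy directions, for $\mathcal C^{1,1}_{\rm loc}$ convex functions on a Hilbert space, and for nonsmooth ones when this direction is attained.

Problem (1) has an additional difficulty. Some descent curves reach the boundary, while others approach the infimum. Comparison arguments therefore only place $f-g$ between $0$ and $\inf f-\inf g$. To our knowledge, the question of [13] has remained open.

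In this work we prove three results on (1).

- If both functions are bounded from below in $\Omega$, then $f-g$ is constant. This holds for any open set, in any Banach or complete geodesic space, without finiteness (Theorem 3.1).
- In a Hilbert space, with no lower bound, $f-g$ is Lipschitz on the common domain in $\overline\Omega$, with an explicit best constant (Theorem 4.1).
- For functions finite on $\overline\Omega$, the shape of $\Omega$ can replace the lower bounds (Theorem 5.1). For instance, in dimension $2\le n<\infty$ uniqueness holds in slabs, orthants and Lorentz cones. A convex domain $\Omega\subsetneq\mathbb R^2$ fails to have this uniqueness property exactly when its recession cone is a sector of opening larger than $\pi/2$ (Theorem 5.2).

Several of our tools have precedents. The idea of following $f-g$ while decreasing $f+g$ is due to J.-B. Baillon, as reported in [13]. Ekeland's principle is applied to weighted differences of the two functions in [9]. Alternating resolvents are a classical splitting method [11]. For smooth functions on the whole space, the upper bound in Theorem 4.1 is implicit in the proofs of [7]. What we add is a penalization that excludes intermediate values of $f-g$, a discrete conservation law for alternating resolvents, and their geometric consequences.

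Section 2 fixes the setting. Section 3 deals with functions bounded from below, Section 4 with arbitrary functions on a Hilbert space, and Section 5 with the geometry of the domain.

## 2 Preliminaries and problem formulation

Throughout, $(X,d)$ is a complete metric space and $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous. We assume that any two points of $X$ are joined by a constant-speed geodesic along which both $f$ and $g$ are convex, and "geodesic" always refers to one of these. This covers convex functions on Banach spaces and on Hadamard spaces.

The slope of $f$ is

$$s_f(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)}\quad\text{for }x\in\operatorname{dom}f,$$

and $s_f=+\infty$ elsewhere. By convexity, $s_f(x)$ is the least $r\geq 0$ such that

$$f(x)\le f(y)+r\,d(x,y)\qquad\forall y\in X. \tag{2}$$

In a Banach space, $s_f(x)=\operatorname{dist}(0,\partial f(x))$. From (2) and lower semicontinuity we obtain:

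**(S.i)** The set $\{s_f\le r\}$ is closed, and $f$ is $r$-Lipschitz on it. The same holds for $g$.

We fix a nonempty open set $\Omega\subset X$ and assume in all that follows:

**(H.1)** $s_f(x)=s_g(x)$ for all $x\in\Omega$.

**(H.2)** $f(x)=g(x)$ for all $x\in\operatorname{bd}\Omega$.

Infinite values are allowed in both conditions, and $\operatorname{bd}\Omega$ may be empty. The boundary condition $f=g+c$ reduces to (H.2) on replacing $g$ by $g+c$. We write $s$ for the common slope in $\Omega$, and

$$D=\{x\in\Omega: s(x)<\infty\},\qquad C=\overline\Omega\cap\operatorname{dom}f\cap\operatorname{dom}g,\qquad u=f-g.$$

A finite lower semicontinuous convex function on $[0,1]$ is continuous. Together with (H.2), this gives:

**(S.ii)** Along a geodesic joining two points of $C$, the functions $f$ and $g$ are finite and continuous. If the geodesic starts in $\Omega$, it stays in $\Omega$ as long as $u$ does not vanish.

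We use Ekeland's principle [8] in the following form. If $\Psi$ is lower semicontinuous and bounded from below on a complete metric space, $\Psi(x)<\infty$ and $\lambda>0$, then there is $y$ with

$$\Psi(y)+\lambda d(x,y)\le\Psi(x)\quad\text{and}\quad \Psi(y)\le\Psi(z)+\lambda d(y,z)\ \ \forall z .$$

The next lemma is a variant of the Brøndsted–Rockafellar theorem.

**Lemma 2.1** *(a) For $x\in\Omega\cap\operatorname{dom}f$ there are $x_n\in D$ with $x_n\to x$ and $f(x_n)\to f(x)$. If also $x\in\operatorname{dom}g$, then $g(x_n)\to g(x)$. The roles of $f$ and $g$ can be exchanged.*

*(b) If $u$ is bounded on bounded subsets of $D$, then $\overline\Omega\cap\operatorname{dom}f=\overline\Omega\cap\operatorname{dom}g=C$. If $u=a$ on $D$, then $f=g+a$ in $\Omega$.*

*Proof* (a) Let $B_n$ be the closed ball of radius $1/n$ around $x$. By lower semicontinuity, $\eta_n:=f(x)-\inf_{B_n}f\to0$. For large $n$, apply Ekeland's principle to $f$ on $B_n$, at $x$, with $\lambda_n=2n\eta_n+1$. The resulting point $x_n$ satisfies $|f(x_n)-f(x)|\le\eta_n$ and $\lambda_nd(x_n,x)\le\eta_n$.

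In particular $d(x_n,x)\le 1/(2n)$, so $s_f(x_n)\le\lambda_n$. For large $n$ we have $x_n\in D$, and (H.1) and (2) give $g(x_n)\le g(x)+\eta_n$. Lower semicontinuity of $g$ completes the proof of (a).

(b) For $x\in\Omega\cap\operatorname{dom}f$ we have $g(x)\le\liminf(f(x_n)-u(x_n))<\infty$. Symmetry and (H.2) give the equality of the domains. The last assertion then follows from (a). □

## 3 Determination of functions bounded from below

Gradient flows are not available in this generality. We use instead short descent steps along which the slope barely increases. The following lemma is an approximate form of the slope estimate for minimizing movements [1, Chapter 3].

**Lemma 3.1** *Let $0<r:=s_f(x)<\infty$. There are $z_k\to x$, with $\delta_k:=d(x,z_k)>0$, such that*

$$f(x)-f(z_k)=r\delta_k+o(\delta_k)\quad\text{and}\quad s_f(z_k)\le r+o(\delta_k).$$

*Proof* For $\tau>0$, let $\psi=f+d(\cdot,x)^2/(2\tau)$. By (2), $\psi$ is bounded from below. Since $r>0$, we have $\gamma:=f(x)-\inf\psi>0$. Put $\eta=\tau\gamma/(2r)$. Ekeland's principle gives $z$ with

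$$\psi(z)\le f(x)-\gamma/2,\qquad \psi(z)\le\psi(y)+\eta\, d(y,z)\quad\forall y. \tag{3}$$

Let $\delta=d(x,z)$. Then $\gamma/2+\delta^2/(2\tau)\le f(x)-f(z)\le r\delta$. Hence $0<\delta\le2\tau r$ and $\eta\le\tau\delta$.

Letting $y\to z$ in (3) yields $s_f(z)\le\delta/\tau+\eta$. Now take for $y$ the point at parameter $t$ on the geodesic from $z$ to $x$. By convexity,

$$0\le t(f(x)-f(z))+\frac{(1-t)^2-1}{2\tau}\delta^2+\eta t\delta .$$

Dividing by $t\delta$ and letting $t\to0$ gives $\delta/\tau-\eta\le(f(x)-f(z))/\delta$. Thus

$$s_f(z)-2\tau\delta\le\frac{f(x)-f(z)}{\delta}\le r .$$

As $\tau\to0$ we have $z\to x$, and $\liminf s_f(z)\ge r$ by (S.i). Both assertions follow. □

We now minimize $f+g$ with a penalty on $f-g$. Where the penalty is increasing, a descent step for $f$ lowers the total. Where it is decreasing, a descent step for $g$ does.

**Lemma 3.2** *Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with finitely many pieces and $|\phi'|\ge1/2$ on each of them. Let $T$ be the set of points where $\phi'$ changes sign, and put $\Theta=f+g+\phi(u)$. Suppose that $\mu:=\inf_D\Theta$ is finite and that, for some $\eta>0$,*

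$$|u|\ge\eta\quad\text{on}\quad M:=\{x\in D:\Theta(x)\le\mu+\eta\}.$$

*Then there are $y_n\in D$ with $\Theta(y_n)\to\mu$ such that one of the following holds:*

*(a) $u(y_n)\in T$ for all $n$;*

*(b) $f(y_n)\to\inf_Xf$ and $g(y_n)\to\inf_Xg$.*

*Proof* Fix $o\in X$. For large $n$, choose $x_n\in M$ with $\Theta(x_n)\le\mu+1/n$, and $\varepsilon_n>0$ with $\varepsilon_ns(x_n)\le1/n$. Put $\lambda_n=1/(n(1+d(x_n,o)))$. Let $\Psi_n=\Theta+\varepsilon_ns$ on $M$, and $\Psi_n=+\infty$ elsewhere.

We check that $\Psi_n$ is lower semicontinuous. If $z_k\to z$ with $\Psi_n(z_k)$ bounded, then $s(z_k)$ is bounded. By (S.i), both slopes are finite at $z$, and $f(z_k)\to f(z)$, $g(z_k)\to g(z)$. Hence $|u(z)|\ge\eta$, so $z\notin\operatorname{bd}\Omega$ by (H.2). It follows that $z\in M$ and $\Psi_n(z)\le\liminf\Psi_n(z_k)$.

Ekeland's principle at $x_n$ gives $y_n\in M$ that minimizes $\Psi_n+\lambda_nd(\cdot,y_n)$ and satisfies

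$$\Theta(y_n)\le\mu+2/n,\qquad \lambda_nd(y_n,o)\le3/n .$$

We claim that $s(y_n)\le\lambda_n$ whenever $u(y_n)\notin T$. Write $y=y_n$, and suppose $r=s(y)>0$. By symmetry, we may assume that $\phi$ is increasing near $u(y)$. Take $z_k\to y$ from Lemma 3.1, and let $\Delta$ denote increments from $y$ to $z_k$. For large $k$ we have $z_k\in D$, and (H.1) and (S.i) give

$$\Delta f=-r\delta_k+o(\delta_k),\qquad|\Delta g|\le r\delta_k+o(\delta_k).$$

Moreover $\Delta\phi(u)=\alpha_k\Delta u$ for a bounded sequence $\alpha_k\ge1/2$. Since $1+\alpha_k-|1-\alpha_k|\ge1$,

$$\Delta\Theta=(1+\alpha_k)\Delta f+(1-\alpha_k)\Delta g\le-r\delta_k+o(\delta_k).$$

In particular $z_k\in M$ for large $k$. As $\Delta s\le o(\delta_k)$, we get $-\lambda_n\delta_k\le\Delta\Psi_n\le-r\delta_k+o(\delta_k)$. This proves the claim.

Passing to a subsequence, either (a) holds or $s(y_n)\le\lambda_n$ for all $n$. In the latter case $s(y_n)d(y_n,z)\to0$ for every $z\in X$. Then (2) gives $\limsup f(y_n)\le f(z)$ and $\limsup g(y_n)\le g(z)$, which is (b). □

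**Theorem 3.1** *Assume (H.1) and (H.2), and let $f$ and $g$ be bounded from below in $\Omega$. Then there is $a\in\mathbb R$ such that $f=g+a$ on $\overline\Omega$. If $f$ is finite at some point of $\operatorname{bd}\Omega$, then $a=0$.*

*Proof* If $u=0$ on $D$, or if $D=\emptyset$, then $f=g$ on $\overline\Omega$ by Lemma 2.1. Otherwise we may assume, by symmetry, that $t_0:=u(x_0)>0$ for some $x_0\in D$.

*Step 1: a common minimizing sequence.* Take $\phi(v)=K(t_0-v)^+-v/2$ with $K>0$. Then

$$\Theta=\tfrac12f+\tfrac32g+K(t_0-u)^+$$

is bounded from below on $D$, and $\Theta(x_0)$ does not depend on $K$. For large $K$, we therefore have $u\ge t_0/2$ on $D\cap\{\Theta\le\Theta(x_0)+1\}$. Lemma 3.2 applies with $T=\emptyset$. It gives $z_n\in D$ with

$$f(z_n)\to\inf_Xf,\qquad g(z_n)\to\inf_Xg.$$

Both limits are finite, since $z_n\in\Omega$. Let $b=\inf_Xf-\inf_Xg$.

*Step 2: $u$ takes only the values $0$ and $b$ on $D$.* Suppose that $t=u(x_1)\notin\{0,b\}$ for some $x_1\in D$. Let $\delta=\frac14\min\{|t|,|t-b|\}$, and now take

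$$\phi(v)=\tfrac12|v-t|+K(|v-t|-\delta)^+ .$$

For large $K$ we have $|u-t|\le2\delta$ on $D\cap\{\Theta\le\Theta(x_1)+1\}$, so Lemma 3.2 applies with $T=\{t\}$. Alternative (b) would give $u(y_n)\to b$, which is impossible. Hence there are $y_n\in D$ with $u(y_n)=t$ and $\Theta(y_n)\to\mu$.

For large $n$ we have $|u(z_n)-t|>\delta$. Let $w_n$ be the first point on the geodesic from $y_n$ to $z_n$ where $|u-t|=\delta$. By (S.ii), $w_n\in\Omega\cap C$. Put

$$\alpha_n=f(w_n)-f(y_n),\qquad\beta_n=g(w_n)-g(y_n).$$

By convexity, $\alpha_n\le f(z_n)-\inf_Xf$ and $\beta_n\le g(z_n)-\inf_Xg$. Also $|\alpha_n-\beta_n|=\delta$. Therefore

$$\Theta(w_n)-\Theta(y_n)=\alpha_n+\beta_n+\frac\delta2=2\max\{\alpha_n,\beta_n\}-\frac\delta2\le-\frac\delta2+o(1).$$

Thus $\Theta(w_n)<\mu$ for large $n$. But $\Theta\ge\mu$ on $\Omega\cap C$ by Lemma 2.1(a), a contradiction.

*Step 3: conclusion.* We now have $b=t_0>0$, and by Lemma 2.1(a) the function $u$ takes only the values $0$ and $b$ on $\Omega\cap C$. Suppose $u(x)=0$ for some $x\in C$. By (S.ii), the geodesic from $x_0$ to $x$ would contain a point of $\Omega\cap C$ where $u=b/2$. Hence $u=b$ on $C$.

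By (H.2), it follows that $f=g=+\infty$ on $\operatorname{bd}\Omega$. Lemma 2.1(b) gives $f=g+b$ on $\overline\Omega$. □

Theorem 3.1 answers the question at the end of [13]. With $\Omega=X$ it also recovers the known determination theorem in Banach spaces.

**Remark 3.1** Theorem 4.1 of [13] is printed with a lower bound on only one of the two functions. In that form it fails: take $\Omega=\,]0,\infty[$, $f(x)=x$ and $g(x)=-x$. Its proof applies a comparison principle in both directions, and so uses both bounds. Theorem 5.1(c) below shows that, for functions finite on $\overline\Omega$, half-spaces are the only exceptions to the printed statement.

## 4 Determination without lower bounds

From now on $X=\mathcal H$ is a real Hilbert space, $f$ and $g$ are convex, and no lower bound is assumed.

Let $R_f$ be the range of $\partial f$. Its closure is convex [4, Théorème 2.2]. The element $p_f$ of least norm in $\overline{R_f}$ is called the *Crandall–Pazy direction* of $f$ [7]. It satisfies $\|p_f\|=\inf s_f$ and

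$$\|\xi-p_f\|^2\le\|\xi\|^2-\|p_f\|^2\qquad\forall\xi\in R_f. \tag{4}$$

Let $J^f_\tau=(\mathrm{id}+\tau\partial f)^{-1}$ for $\tau>0$, and $J_0^f=\mathrm{id}$. We call $v=(x-J^f_\tau x)/\tau\in\partial f(J_\tau^fx)$ the *velocity* of the step. The following facts are standard [2, 4].

**(R.i)** $s_f(J^f_\tau x)\le\|v\|\le s_f(x)$. If $s_f(x)<\infty$, then $\tau\mapsto J^f_\tau x$ is continuous on $[0,\infty[$.

**(R.ii)** $\|J^f_\tau x-J^f_\tau x'\|^2+\tau^2\|v-v'\|^2\le\|x-x'\|^2$.

Summing (R.ii) shows the following. If two sequences are generated by the same succession of maps $J^f_\tau$ and $J^g_\tau$, then their distance is nonincreasing and the difference of their velocities tends to $0$.

We set

$$q=p_g,\qquad m=\|q\|,\qquad\kappa=\sup_{\xi\in R_f}\langle q-\xi,q\rangle .$$

**Lemma 4.1** *If $x\in D$, $s(x)\le r$ and $|u(x)|>2\tau r^2$, then $J^f_\tau x$ and $J^g_\tau x$ belong to $D$.*

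*Proof* By symmetry and (R.i), it suffices to show that $J_\tau^fx\in\Omega$. If not, there is a first $\sigma\le\tau$ with $y=J^f_\sigma x\in\operatorname{bd}\Omega$. For smaller parameters the curve lies in $\Omega$, and both slopes are at most $r$ along it. By (S.i), the same bound holds at $y$. Since $\|x-y\|\le\tau r$ and $u(y)=0$, (S.i) gives $|u(x)|\le2\tau r^2$, a contradiction. □

We first follow the proximal sequence of $g$. The convergence of its velocities is classical (compare [12]), and we include the short argument.

**Lemma 4.2** *Let $y_0\in D$ with $u(y_0)>0$. For small $\tau>0$, the sequence $y_k=J^g_\tau y_{k-1}$ stays in $D\cap\{u>0\}$. With $t_k=k\tau$, it satisfies*

$$s(y_k)\to m,\qquad \frac{y_k}{t_k}\to-q,\qquad\limsup\frac{g(y_k)}{t_k}\le-m^2,\qquad\liminf\frac{u(y_k)}{t_k}\ge\kappa .$$

*Moreover, $\kappa<\infty$.*

*Proof* Let $r=s(y_0)$ and $3\tau r^2<u(y_0)$. Let $w_k$, $k\ge1$, be the velocities, and let $w_0$ be the element of least norm in $\partial g(y_0)$. By (R.i), $\|w_{k+1}\|\le s_g(y_k)\le\|w_k\|\le r$. Convexity gives

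$$g(y_k)-g(y_{k-1})\le-\tau\|w_k\|^2. \tag{5}$$

If $y_{k-1}\in\Omega$, then (2) and (H.1) give $f(y_k)-f(y_{k-1})\ge-\tau\|w_{k-1}\|\|w_k\|$. Hence

$$u(y_k)-u(y_{k-1})\ge-\tau r\,(\|w_{k-1}\|-\|w_k\|).$$

By induction and Lemma 4.1, $y_k\in D$ and $u(y_k)\ge u(y_0)-\tau r^2>2\tau r^2$ for all $k$.

Comparing with the proximal sequence issued from any $y'$, we get $\lim\|w_k\|\le s_g(y')$. Thus $\|w_k\|\to m$, and $w_k\to q$ by (4). Together with (5), this proves the first three assertions.

For $\xi\in\partial f(z)$ we have $f(y_k)\ge f(z)+\langle\xi,y_k-z\rangle$, so $\liminf f(y_k)/t_k\ge-\langle\xi,q\rangle$. This proves the fourth assertion. Finally, $|u(y_k)-u(y_0)|\le2r^2t_k$ by (S.i), so $\kappa<\infty$. □

The main tool of this section is the *alternating sequence* issued from $x_0$:

$$x_j=J^f_\tau x_{j-1}\ \ (j\text{ odd}),\qquad x_j=J^g_\tau x_{j-1}\ \ (j\text{ even}),\qquad v_j=\frac{x_{j-1}-x_j}\tau .$$

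It conserves $u$ up to an error that does not grow with the number of steps.

**Lemma 4.3** *Let $x_0\in D$, $s(x_0)\le r$ and $|u(x_0)|>9\tau r^2$. Then, for all $n\geq1$,*

$$x_n\in D,\qquad s(x_n)\le\|v_n\|\le s(x_0),\qquad|u(x_n)-u(x_0)|\le7\tau r^2 .$$

*Proof* Suppose that $x_0,\dots,x_n\in D$. It suffices to prove the two estimates at $n$, since Lemma 4.1 then gives $x_{n+1}\in D$. All indices of points and velocities below are at most $n$.

By (R.i) and (H.1), $\|v_{j+1}\|\le s(x_j)\le\|v_j\|$ for $j\ge1$, and $\|v_1\|\le s(x_0)$. This gives the first estimate. By (S.i), each step changes $f$ and $g$ by at most $\tau r^2$, which settles the case $n=1$.

Let $n\ge2$. Put $h_j=f(x_j)$ for odd $j$, $h_j=g(x_j)$ for even $j$, and $e_j=h_{j+1}-h_j$. Then

$$|e_j-(-1)^ju(x_i)|\le\tau r^2\qquad\text{for }i\in\{j,j+1\}. \tag{6}$$

The subgradient inequalities at $x_{j+2}$ and at $x_{j+1}$ read

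$$h_{j+2}-h_j\le-\tau\langle v_{j+2},v_{j+1}+v_{j+2}\rangle,\qquad h_{j+3}-h_{j+1}\ge-\tau\langle v_{j+1},v_{j+2}+v_{j+3}\rangle. \tag{7}$$

Subtracting them, we obtain

$$e_{j+2}-e_j\ge\tau\big(\|v_{j+2}\|^2-\langle v_{j+1},v_{j+3}\rangle\big)\ge-\tau\big(\|v_{j+1}\|^2-\|v_{j+2}\|^2\big).$$

The differences in the last bracket are nonnegative and have total sum at most $r^2$. Hence $e_j\ge e_i-\tau r^2$, where $i\in\{0,1\}$ has the parity of $j$.

Take $j\in\{n-2,n-1\}$. By (6), $e_j$ is within $3\tau r^2$ of $(-1)^ju(x_n)$, and $e_i$ is within $3\tau r^2$ of $(-1)^ju(x_0)$. Thus

$$(-1)^j\big(u(x_n)-u(x_0)\big)\ge-7\tau r^2.$$

Both parities of $j$ occur, so the second estimate follows. □

Since the hypotheses are symmetric, the next theorem covers every pair that does not coincide in $\Omega$.

**Theorem 4.1** *Assume (H.1) and (H.2) in a Hilbert space, and let $f>g$ at some point of $\Omega$. Then $\overline\Omega\cap\operatorname{dom}f=\overline\Omega\cap\operatorname{dom}g=C$, and $f-g$ is Lipschitz on $C$. Its best Lipschitz constant $L$ is given by*

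$$L^2=2\sup_{\xi\in R_f}\langle p_g-\xi,\,p_g\rangle. \tag{8}$$

*If moreover $\|p_f\|=\|p_g\|$, then $L=\|p_f-p_g\|$.*

*Proof* Lemma 2.1(a), applied to $g$, and lower semicontinuity of $f$ give $y_0\in D$ with $u(y_0)>0$. Fix a sequence $(y_k)$ as in Lemma 4.2. Given $\varepsilon>0$, that lemma provides $z\in D$ with

$$u(z)>0,\qquad s(z)^2\le m^2+\varepsilon^2. \tag{9}$$

*Step 1: the upper bound.* Let $x,x'\in D$ be points where $u\ne0$. Choose $r\ge\max\{s(x),s(x'),s(z)\}$. Let $\tau$ be so small that Lemma 4.3 applies at all three points. Denote by $(x_j,v_j)$ and $(x_j',v_j')$ the alternating sequences issued from $x$ and $x'$.

Comparison with the sequence issued from $z$ gives $\limsup\|v_j\|^2\le m^2+\varepsilon^2$. For even $j$ we have $v_j\in R_g$, and (4) applies. For odd $j$ we have $v_j\in R_f$, and

$$\|v_j-q\|^2=\|v_j\|^2-m^2+2\langle q-v_j,q\rangle\le\|v_j\|^2-m^2+2\kappa.$$

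Consequently,

$$\limsup_{j\text{ even}}\|v_j-q\|\le\varepsilon,\qquad\limsup_{j\text{ odd}}\|v_j-q\|^2\le2\kappa+\varepsilon^2, \tag{10}$$

and likewise for $v'_j$. This applies in particular to $x=z$. As $\varepsilon$ is arbitrary, $\kappa\ge0$.

Let $j$ be odd. By (6) and Lemma 4.3, $f(x_j)-g(x_{j+1})$ is within $8\tau r^2$ of $u(x)$, and similarly for $x'$. Hence

$$\begin{aligned}u(x)-u(x')&\le\big[f(x_j)-f(x'_j)\big]-\big[g(x_{j+1})-g(x'_{j+1})\big]+16\tau r^2\\&\le\langle v_j,x_j-x_j'\rangle-\langle v'_{j+1},x_{j+1}-x'_{j+1}\rangle+16\tau r^2\\&\le\|v_j-v'_{j+1}\|\,\|x-x'\|+18\tau r^2 .\end{aligned}\tag{11}$$

Letting successively $j\to\infty$, $\tau\to0$ and $\varepsilon\to0$, we obtain

$$u(x)-u(x')\le\sqrt{2\kappa}\,\|x-x'\|.$$

By Lemma 2.1(a), this extends to all points of $C$ where $u\ne0$, since these lie in $\Omega$. If $x,x'\in C$ and $u(x)\ne0=u(x')$, follow the segment from $x$ to $x'$ up to the first zero of $u$ and use (S.ii). We conclude that $u$ is Lipschitz on $C$, with $L\le\sqrt{2\kappa}$. The equality of the domains follows from Lemma 2.1(b).

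*Step 2: the lower bound.* Let $(x_j)$ be an alternating sequence issued from $z$, with $\tau$ small, and put $T_n=2n\tau$. Since $x_{2n}=z-\tau\sum_{j=1}^{2n}v_j$, (10) yields

$$\limsup_n\Big\|\frac{x_{2n}}{T_n}+q\Big\|\le\frac12\Big(\sqrt{2\kappa+\varepsilon^2}+\varepsilon\Big).$$

Choose $k=k(n)$ with $t_k/T_n\to1$, and divide the inequality

$$u(y_k)-u(x_{2n})\le L\|y_k-x_{2n}\|$$

by $T_n$. The sequence $u(x_{2n})$ is bounded, so Lemma 4.2 gives $\kappa\le\frac L2(\sqrt{2\kappa+\varepsilon^2}+\varepsilon)$. Letting $\varepsilon\to0$, we get $\sqrt{2\kappa}\le L$. This proves (8).

*Step 3: the case $\|p_f\|=m$.* Here (4) also gives $\limsup_{j\text{ odd}}\|v_j-p_f\|\le\varepsilon$. Then (11) and the rest of Step 1 give $L\le\|p_f-q\|$. Conversely, $L^2=2\kappa\ge2\langle q-p_f,q\rangle=\|p_f-q\|^2$. □

**Corollary 4.1** *Assume (H.1) and (H.2) in a Hilbert space. Then $f=g+a$ on $\overline\Omega$, for some $a\in\mathbb R$, under any one of the following conditions:*

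*(a) $\inf_\Omega s=0$;*

*(b) $f(x)-g(x)=o(\|x\|)$ as $\|x\|\to\infty$ in $C$;*

*(c) $p_f=p_g$.*

*Proof* We may assume that $f>g$ somewhere in $\Omega$, and we show that $L=0$. In case (a), $q=0$, so $\kappa=0$. In case (b), either $q=0$, or $\|y_k\|/t_k\to m>0$ and Lemma 4.2 gives $\kappa\le0$. Case (c) follows from the last assertion of Theorem 4.1. □

For $\Omega=\mathcal H$, case (c) is the implication studied in [7]. Our concern is the boundary value problem, and we claim no priority for that special case.

## 5 Determination through the geometry of the domain

The *asymptotic cone* of $\Omega$ is the closed cone

$$\Omega^\infty=\{\lim z_k/t_k:\ z_k\in\Omega,\ t_k\to+\infty\}.$$

For convex $\Omega$ it is the recession cone of $\overline\Omega$. By Lemma 4.2 and Theorem 4.1, a nonconstant difference must grow linearly in some direction. Being Lipschitz and zero on the boundary, it can do so only if $\Omega$ is wide enough.

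**Theorem 5.1** *Let $\Omega\subsetneq\mathcal H$ be nonempty and open. Assume (H.1) and (H.2), and let $f$ be finite on $\overline\Omega$. Then $f=g$ on $\overline\Omega$ in each of the following cases:*

*(a) $\Omega^\infty$ has empty interior;*

*(b) $2\le\dim\mathcal H<\infty$, and $\langle e,e'\rangle\ge0$ for all $e,e'\in\Omega^\infty$;*

*(c) $\Omega$ is convex and is not a half-space, and one of $f,g$ is bounded from below in $\Omega$.*

*Proof* Suppose that $f\ne g$ somewhere in $\Omega$. By Theorem 4.1, $C=\overline\Omega$. The assumptions are therefore symmetric, and we may suppose that $u(x_0)>0$ for some $x_0\in D$. Since $u$ vanishes on the nonempty set $\operatorname{bd}\Omega$, we have $L>0$. Hence $\kappa=L^2/2>0$ and $m>0$.

Take $(y_k)$ from Lemma 4.2. The open ball with center $y_k$ and radius $u(y_k)/L$ does not meet $\operatorname{bd}\Omega$, so it lies in $\Omega$. Since $y_k/t_k\to-q$ and $\liminf u(y_k)/t_k\ge L^2/2$, we obtain

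$$\{e:\|e+q\|\le L/2\}\subset\Omega^\infty. \tag{12}$$

This contradicts (a).

Assume (b). For a unit vector $e\in\Omega^\infty$, (12) gives $\langle-q-\frac L2e,e\rangle\ge0$, that is,

$$\langle e,q\rangle\le-L/2. \tag{13}$$

Next, let $\nu$ be a unit vector orthogonal to $q$. By (12), both vectors $-q+\frac L{2\sqrt2}(q/m\pm\nu)$ belong to $\Omega^\infty$. Their inner product is $m^2-mL/\sqrt2$, so $L^2\le2m^2$. By (8),

$$\langle\xi,q\rangle\ge m^2-L^2/2\ge0\qquad\forall\xi\in R_f. \tag{14}$$

Consider the set

$$K=\{x\in\overline\Omega:\ u(x)\ge u(x_0)/2,\ \langle x-x_0,q\rangle\ge0\}.$$

It is closed, and it is bounded by (13), so it is compact. It lies in $\Omega$, where $f$ and $g$ are continuous. For small $\varepsilon>0$, a maximizer $z$ of $u+\varepsilon f$ over $K$ therefore satisfies $u(z)>u(x_0)/2$.

Let $\xi$ be an element of largest norm in $\partial f(z)$. Then $\rho:=\|\xi\|\ge s(z)\ge m>0$. By (14), $z_\sigma=z+\sigma\xi\in K$ for small $\sigma>0$. Upper semicontinuity of $\partial f$ gives $\limsup_{\sigma\to0}s(z_\sigma)\le\rho$. Using (2) and (H.1), we find

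$$f(z_\sigma)-f(z)\ge\sigma\rho^2,\qquad g(z_\sigma)-g(z)\le\sigma\rho\, s(z_\sigma)\le\sigma\rho^2+o(\sigma).$$

Thus $u+\varepsilon f$ increases by at least $\varepsilon\sigma\rho^2-o(\sigma)$ from $z$ to $z_\sigma$. This contradicts the maximality of $z$.

Finally, assume (c). Since $m>0$, Lemma 4.2 shows that $g$ is unbounded from below in $\Omega$. So it is $f$ that is bounded from below. Let $(x_j)$ be an alternating sequence issued from a point $z$ satisfying (9), with $\tau$ small. By Lemma 4.3, $g(x_j)=f(x_j)-u(x_j)$ is bounded from below. The first inequality in (7) then gives

$$\liminf_{j\text{ even}}\langle v_j,v_{j-1}+v_j\rangle\le0 .$$

For even $j$ we have $\|v_j\|\ge m$, $\|v_j-q\|\le\varepsilon$ and $\|v_{j-1}\|\le m+\varepsilon$. Hence

$$\liminf_{j\text{ even}}\langle q,v_{j-1}\rangle\le-m^2+\varepsilon(m+\varepsilon).$$

As $v_{j-1}\in R_f$ and $\varepsilon$ is arbitrary, $\kappa\ge2m^2$, that is, $L\ge2m$. By (12), the cone $\Omega^\infty$ contains the half-space $\{\langle\cdot,q\rangle<0\}$. A convex open set $\Omega\neq\mathcal H$ with this property is a half-space, a contradiction. □

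**Remark 5.1** Finiteness on the boundary cannot be dropped from Theorem 5.1. On $\Omega=\,]-1,1[\,\times\,]0,\infty[$, consider the two functions $-\log(1-x^2)\pm y$, extended by $+\infty$ for $|x|\ge1$. They satisfy (H.1) and (H.2), although $\Omega^\infty$ is a ray. The half-line in Remark 3.1 shows that (b) requires dimension at least two.

In the plane, the right angle in Theorem 5.1(b) is the exact threshold, for every convex domain.

**Theorem 5.2** *Let $\Omega\subsetneq\mathbb R^2$ be nonempty, open and convex. The following are equivalent:*

*(i) any two convex functions $f,g:\mathbb R^2\to\mathbb R$ satisfying (H.1) and (H.2) coincide on $\overline\Omega$;*

*(ii) $\Omega^\infty$ is not a sector of opening $\theta\in\,]\pi/2,\pi]$.*

*Proof* Under (ii), $\Omega^\infty$ either has empty interior or is a sector of opening at most $\pi/2$. Then (i) follows from Theorem 5.1.

Now let $\Omega^\infty$ be a sector of opening $\theta\in\,]\pi/2,\pi]$. Put

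$$k_0=\tan\Big(\frac\theta2-\frac\pi4\Big),\qquad k_1=\tan\Big(\frac{3\pi}4-\frac\theta2\Big),$$

so that $0<k_0\le k_1<\infty$. After a rotation,

$$\Omega^\infty=\{(x,y):y\ge\max\{-k_0x,-k_1x\}\}.$$

The vector $(0,1)$ is interior to this cone, and $(0,-1)$ does not belong to it. Hence $\Omega=\{y>\beta(x)\}$ for a convex function $\beta:\mathbb R\to\mathbb R$. With $\beta'_-$ the left derivative, the function $k=-\beta'_-$ is nonincreasing and left-continuous, with values in $[k_0,k_1]$.

Let $A=k_1^2$ and $P(x)=\int_0^xA/k(t)\,dt$, and define

$$f(x,y)=P(x)-\beta(x)+(1-A)y,\qquad g(x,y)=P(x)+\beta(x)-(1+A)y .$$

Their left derivatives in $x$ are $A/k+k$ and $A/k-k$, respectively. The maps $t\mapsto A/t\pm t$ are nonnegative and nonincreasing on $]0,k_1]$. Thus these left derivatives are nonnegative and nondecreasing.

It follows that $f$ and $g$ are convex, and that their subgradients of least norm are $(A/k+k,\,1-A)$ and $(A/k-k,\,-1-A)$. Therefore

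$$s_f^2=s_g^2=\frac{A^2}{k^2}+k^2+1+A^2\quad\text{on }\mathbb R^2 .$$

On the other hand, $f-g=2(y-\beta(x))$ vanishes on $\operatorname{bd}\Omega$ and is positive in $\Omega$. So (i) fails. □

Two questions remain. In dimension three or more, Theorem 5.1 gives sufficient conditions only, and we do not have a characterization of the convex domains of uniqueness. Also, the proof of Theorem 5.1(b) uses compactness, and we do not know whether it has an infinite-dimensional counterpart.
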